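# Agnostic Imitation Learning with Rollouts: Optimal Approximation Factors under Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitation learner can often run its own policies in the environment, without rewards and without help from the expert. We determine what such rollouts are worth when the policy class $\Pi$ does not contain the expert and nothing is assumed about the dynamics. Error is the total variation distance between trajectory laws, and $\mathrm{OPT}$ is the smallest error in $\Pi$.

We show that the optimal approximation factor is exactly $3$. A proper learner attains error $3\,\mathrm{OPT}+\varepsilon$ from $O(\log|\Pi|/\varepsilon^2)$ demonstrations and equally many rollouts. No learner, even an improper one, attains a smaller factor with a budget independent of the number of states. With known dynamics, factor $2$ is attainable.

We then find the minimax error, up to absolute constants, for every budget. With $n$ demonstrations, $m$ adaptive rollouts, horizon $H$, $|\Pi|\le 2^d$ and $\mathrm{OPT}\le\eta$, it is

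$$\min\Big\{1,\ \sqrt{d/n}+\eta\min\Big\{H,\ \log\Big(e+\frac{d}{(m+d)\eta^2}\Big)\Big\}\Big\}.$$

One batch of rollouts from a single pilot policy suffices for this rate.

## 1 Introduction

Imitation learning trains a policy from expert demonstrations. When the expert belongs to the policy class, behavior cloning with the logarithmic loss learns the expert's trajectory law at a rate independent of the horizon (Foster et al., 2024). In applications the class is usually misspecified, so the natural goal is to compete with its best member. Total variation distance between trajectory laws is a natural measure of error, since it equals the largest loss in value over all trajectory rewards in $[0,1]$.

With known dynamics, classical minimum-distance estimation gives error $3\,\mathrm{OPT}+\varepsilon$ (Yatracos, 1985; Devroye and Lugosi, 2001). That method needs the probabilities that each policy assigns to sets of trajectories, and these depend on the dynamics. Rohatgi et al. (2025) point out this obstacle and use the $\rho$-estimator, which is competitive in Hellinger distance. In total variation their bound becomes $O(\sqrt{\mathrm{OPT}}+\varepsilon)$.

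Many practical methods also run policies in the environment (Ho and Ermon, 2016). The missing probabilities could be estimated by running every policy in $\Pi$, but that takes at least $|\Pi|$ episodes. Large costs of this kind are unavoidable in agnostic reinforcement learning (Jia et al., 2023). We therefore ask:

> *Which approximation factor can rollouts achieve in an arbitrary unknown environment, and how many rollouts does it take?*

Our upper bounds rest on the fact that likelihood ratios between policies do not involve the dynamics. Rollouts of one policy can therefore estimate integrals against any measure whose ratio to that policy's law is known and bounded. We design comparisons that use only such measures, even when most of $\Pi$ is poorly covered. Our lower bounds use an expert who knows features of the environment that the learner cannot learn. The demonstrations then give a distorted picture of the dynamics.

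We prove the following.

- In Section 3.1, we obtain factor $3$ with $O(\log|\Pi|/\varepsilon^2)$ demonstrations and rollouts. The learner is proper, and the bound does not depend on the horizon, the states or the actions.
- In Section 3.2, we show that $3$ is optimal for improper learners too, already at horizon two. This differs from density estimation, where improper learning lowers the factor to $2$. It also separates rollouts from knowledge of the dynamics.
- In Section 3.3, we give matching upper and lower bounds for every rollout budget. Below $\log|\Pi|/\varepsilon^2$ rollouts, the factor grows with the logarithm of the shortfall until it saturates. Additional demonstrations cannot replace the missing rollouts.

## 2 Preliminaries and Problem Setup

**Notations.** For a finite signed measure $P$ we write $Pf=\sum_\tau P(\tau)f(\tau)$. We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Logarithms are natural unless a base is shown, and $0/0=0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

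### 2.1 Policies and Trajectory Laws

The environment is a reward-free Markov decision process with horizon $H$. Its state and action sets are finite and may depend on the step. Their sizes do not enter our statistical bounds.

A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$. A policy gives an action distribution $\pi_h(\cdot)$ for every history ending in $s_h$; we suppress the history from the notation. With $\pi(\tau)=\prod_h\pi_h(a_h)$, its trajectory law is

$$P^\pi(\tau)=M(\tau)\,\pi(\tau),$$

where $M(\tau)$ is the product of the initial and transition probabilities. The learner does not know $M$.

### 2.2 Agnostic Imitation with Rollouts

The learner knows a class $\Pi$ of $K$ policies and can evaluate their action probabilities. It has two sources of data:

- $n$ independent **demonstrations** from $P^\star=P^{\pi^\star}$, where the expert $\pi^\star$ is arbitrary;
- $m$ **rollouts**, each one a trajectory from $P^\pi$ for any policy $\pi$ that the learner chooses using all earlier data.

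It outputs a policy $\hat\pi$, and it is *proper* if $\hat\pi\in\Pi$. Define

$$\mathrm{err}(\pi)=\mathrm{TV}(P^\pi,P^\star),\qquad \mathrm{OPT}=\min_{\pi\in\Pi}\mathrm{err}(\pi),$$

and let $\pi^\circ$ attain the minimum. A factor $\alpha$ is *attainable* if, for every $\varepsilon>0$, one can guarantee $\mathbb E\,\mathrm{err}(\hat\pi)\le\alpha\,\mathrm{OPT}+\varepsilon$ with $n$ and $m$ depending only on $(K,H,\varepsilon)$.

For integers $H,d,n\ge1$ and $m\ge0$, and for $\eta\in(0,1]$, the minimax error is

$$\mathfrak R(\eta,H,d,n,m)=\sup_{|\Pi|\le2^d}\ \inf_{\text{learner}}\ \sup_{(M,\pi^\star):\ \mathrm{OPT}\le\eta}\mathbb E\,\mathrm{err}(\hat\pi).$$

The first supremum also ranges over the state and action sets. The infimum includes improper learners.

## 3 Main Results

Proofs are in Appendix A. The lower bounds use Markov experts and Markov policy classes. They hold against adaptive learners whose output may depend on the history.

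### 3.1 Factor Three with Logarithmically Many Rollouts

Let $w$ be a distribution on $\Pi$ with full support. For a trajectory $\tau$, put $\pi_w(\tau)=\sum_\pi w_\pi\pi(\tau)$, and let $b_w(\tau)$ be a weighted median chosen among the numbers $\pi(\tau)$. Define

$$f_{w,\pi}(\tau)=\begin{cases}+1&\text{if }\pi(\tau)<b_w(\tau),\\-1&\text{if }\pi(\tau)>b_w(\tau),\\ c_w(\tau)&\text{otherwise,}\end{cases}$$

where $c_w(\tau)\in[-1,1]$ is chosen so that $\sum_\pi w_\pi f_{w,\pi}(\tau)=0$. This is possible because each strict side has weight at most $1/2$.

At least half of the weight lies at or above the median, so

$$b_w\le2\pi_w.\tag{1}$$

Hence rollouts of the mixture estimate integrals against the measure $Mb_w$ with importance weights at most $2$.

**Algorithm 1.** Let $T=\min\{n,m\}$ and $\gamma=\frac13\sqrt{2\log K/T}$. Start from uniform $w$. For $t=1,\dots,T$:

1. Take the $t$-th demonstration $\tau_t$. Draw a policy from $w$ and roll it out to obtain $\tilde\tau_t$.
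2. For every $\pi\in\Pi$, compute
$$g_{t,\pi}=\frac{b_wf_{w,\pi}}{\pi_w}(\tilde\tau_t)-f_{w,\pi}(\tau_t),\qquad e_{t,\pi}=1+\frac{b_w-2\min\{b_w,\pi\}}{\pi_w}(\tilde\tau_t).$$
3. Multiply $w_\pi$ by $\exp(\gamma g_{t,\pi})$ and normalize.

Return $\hat\pi\in\arg\min_\pi\sum_te_{t,\pi}$.

**Theorem 3.1.** *Let $n,m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{err}(\hat\pi)\le3\,\mathrm{OPT}+12\sqrt{\frac{\log(3K/\delta)}{\min\{n,m\}}}.$$

The measure $Mb_w$ need not have mass one or come from a policy. It serves only as a reference point for comparing members of $\Pi$.

**Remark 1.** Weighted medians are not new in this context. Zou (2026) uses them for fast factor-$3$ hypothesis selection, given sample and density access to the candidates. The point of Theorem 3.1 is that likelihood ratios and one rollout per round are enough. The next two sections show that neither its factor nor the order of its rollout count can be improved.

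### 3.2 Improper Learning Does Not Help

In density estimation, leaving the class improves the optimal factor from $3$ to $2$ (Bousquet et al., 2019). An imitation learner must output a policy, and that restriction removes the improvement.

**Theorem 3.2.** *Let $K\ge2$ and $0\le\alpha<\alpha_K:=1+2(1-1/K)^2$. For all $n,m$, there is a class of $K$ policies with horizon $2$ such that every learner, on some instance, has*

$$\mathbb E\,\mathrm{err}(\hat\pi)\ge\alpha\,\mathrm{OPT}+\frac{\alpha_K-\alpha}{4K^2}.$$

The additive term does not depend on $n$ or $m$, and $\alpha_K\to3$. Together with Theorem 3.1, this shows that **the smallest attainable factor is exactly $3$.**

The next proposition shows that the obstruction is the unknown dynamics. It adapts the minimax argument of Bousquet et al. (2019) to the set of laws that policies can generate.

**Proposition 3.3.** *If $M$ is known, an improper learner achieves $\mathbb E\,\mathrm{err}(\hat\pi)\le2\,\mathrm{OPT}+3\sqrt{\log K/n}$.*

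### 3.3 The Exact Rate for Every Rollout Budget

Theorem 3.1 is weak when rollouts are much scarcer than demonstrations. For that regime we use a two-stage learner. It fits a pilot policy to the demonstrations, rolls out the pilot, and selects again from $\Pi$.

The second selection separates the difference between two policies according to the size of their likelihood ratio. Small deviations from ratio one are tested using demonstrations alone, at a cost of $O(\mathrm{OPT})$ per dyadic scale. All large deviations are handled by a single test that uses the rollouts. More rollouts lower the threshold between the two groups. Define

$$\Gamma(\varepsilon)=\min\Big\{H,\ \log\Big(e+\frac{d}{(m+d)\varepsilon^2}\Big)\Big\}.$$

**Theorem 3.4.** *Let $|\Pi|\le2^d$, $\varepsilon\in(0,1]$, $n\ge d/\varepsilon^2$ and $m\ge0$. There is a proper learner with*

$$\mathbb E\,\mathrm{err}(\hat\pi)\lesssim\Gamma(\varepsilon)\,\mathrm{OPT}+\varepsilon.$$

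*It does not need to know $\mathrm{OPT}$, and it rolls out at most one policy.*

Each scale that the rollouts cannot resolve does cost a constant multiple of the misspecification.

**Theorem 3.5.** *Let $\eta>0$, and let $k\ge1$ be an integer with $2k+1\le H$ and $4^k\eta\le\frac12\sqrt{d/(m+d)}$. Then, for every $n$,*

$$\mathfrak R(\eta,H,d,n,m)\ge k\eta/120.$$

**Corollary 3.6.** *For all values of the parameters,*

$$\mathfrak R(\eta,H,d,n,m)\asymp\min\big\{1,\ \sqrt{d/n}+\eta\,\Gamma(\eta)\big\}.$$

**Corollary 3.7.** *Fix $\alpha\ge3$. Let $H$ be sufficiently large and $\varepsilon$ sufficiently small in terms of $\alpha$. The guarantee $\mathbb E\,\mathrm{err}(\hat\pi)\le\alpha\,\mathrm{OPT}+\varepsilon$, for all classes of size at most $2^d$, is achievable with $n,m=O(d/\varepsilon^2)$. It requires $n=\Omega(d/\varepsilon^2)$ whatever $m$ is, and $m=\Omega_\alpha(d/\varepsilon^2)$ whatever $n$ is.*

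**Remark 2.** The proofs of Theorems 3.1 and 3.4 allow $P^\star$ to be any distribution on trajectories. They therefore also cover demonstrations drawn from a contaminated distribution or collected in a different environment.

## 4 Related Works

Foster et al. (2024) analyze behavior cloning in Hellinger distance. Rohatgi et al. (2025) treat misspecification in that distance using the $\rho$-estimator of Baraud et al. (2017). Rajaraman et al. (2020, 2021) quantify the value of known transitions for deterministic tabular experts. Espinosa-Dice et al. (2025) study misspecified imitation with environment access under a structural condition on the policy class. Rolling out a policy fitted to demonstrations, in order to supply data for a second stage, appears in Swamy et al. (2022) and Cheng et al. (2026). Our second stage uses such rollouts for importance sampling.

Factor $3$ for hypothesis selection goes back to Yatracos (1985). Bousquet et al. (2019) proved that it is optimal for proper learners and that improper learners achieve $2$. Bousquet et al. (2021), Zou (2026) and Kale et al. (2026) improved the sample and time complexity. Aamand et al. (2025) showed that mixtures of the candidates cannot beat $3$. Theorem 3.2 holds for every output policy. Like these lower bounds, ours hide randomness in a large domain where samples do not collide.

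Several tools in Section 3.3 have classical origins. Selection by antisymmetric tests follows $\rho$-estimation, and the statistic $(q-p)/(q+p)$ is used by Suresh (2021). Our randomized stopping rule is a discrete form of Skorokhod embedding for a sequential likelihood ratio test. The logarithm in $\Gamma$ parallels the fact that martingale transforms satisfy a weak $L^1$ inequality but not a strong one (Burkholder, 1966). The instance for Theorem 3.5 is built on the double-or-nothing martingale behind that failure.

## 5 Conclusion and Discussion

With unknown dynamics, the best approximation factor for imitation in total variation is $3$, whether or not the learner is proper. At long enough horizons, any fixed factor of at least $3$ takes $\Theta(\log|\Pi|/\varepsilon^2)$ rollouts. Corollary 3.6 gives the error for every other budget.

Three questions remain. First, our learners enumerate $\Pi$, and we do not give oracle-efficient versions. Second, a single batch of rollouts attains the optimal rate, but we do not know whether it can attain the constant $3$. Third, the lower bounds concern total variation in large state spaces. Restricted rewards or learnable dynamics may allow better guarantees.

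## References

- A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal (2025). How fast can you find a good hypothesis? arXiv:2509.03734.
- Y. Baraud, L. Birgé, M. Sart (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*
- O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran (2021). Statistically near-optimal hypothesis selection. *FOCS*.
- O. Bousquet, D. Kane, S. Moran (2019). The optimal approximation factor in density estimation. *COLT*.
- D. L. Burkholder (1966). Martingale transforms. *Ann. Math. Statist.*
- Z. Cheng, Y. Huang, H. Zhu, H. Geng, S. Sojoudi, J. Malik, P. Abbeel, X. Guo (2026). Multi-objective learning for diffusion models: A statistical theory under semi-supervised learning. arXiv:2605.25210.
- L. Devroye, G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- N. Espinosa-Dice, S. Choudhury, W. Sun, G. Swamy (2025). Efficient imitation under misspecification. arXiv:2503.13162.
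- D. J. Foster, A. Block, D. Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Y. Freund, R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*
- J. Ho, S. Ermon (2016). Generative adversarial imitation learning. *NeurIPS*.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS*.
- S. Kale, A. Shaeiri, K. Talwar (2026). Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.
- N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- N. Rajaraman, Y. Han, L. F. Yang, K. Ramchandran, J. Jiao (2021). Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.
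- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. J. Foster (2025). Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
- A. T. Suresh (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*.
- G. Swamy et al. (2022). Minimax optimal online imitation learning via replay estimation. *NeurIPS*.
- Y. G. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- L.-Y. Zou (2026). Hypothesis selection via weighted medians. arXiv:2610.20375.

## Appendix A: Proofs

In the upper bounds, $P=P^{\pi^\circ}$, and $\hat P$ is the empirical law of the demonstrations.

### A.1 Preliminaries

The first lemma is the standard bound for exponential weights (Freund and Schapire, 1997).

**Lemma A.1.** *Let the gains $g_{t,\pi}$ lie in an interval of length $6$. Exponential weights $w_t$, with uniform start and rate $\gamma=\frac13\sqrt{2\log K/T}$, satisfy*

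$$\sum_{t\le T}g_{t,\pi}\le\sum_{t\le T}\langle w_t,g_t\rangle+3\sqrt{2T\log K}\qquad\text{for every }\pi.$$

*Proof.* The case $K=1$ is trivial. By Hoeffding's lemma, $\log\sum_\pi w_{t,\pi}e^{\gamma g_{t,\pi}}\le\gamma\langle w_t,g_t\rangle+\frac92\gamma^2$. The left sides sum to $\log\big(K^{-1}\sum_\pi e^{\gamma\sum_tg_{t,\pi}}\big)$. So the regret is at most $\log K/\gamma+\frac92\gamma T$. ∎

**Lemma A.2.** *Let $\hat D$ be the empirical law of $r$ independent samples from $D$. Let $(\varphi_{\pi'})_{\pi'\in\Pi}$ be functions bounded in absolute value by $B$, and let $0<t\le1/B$. Then*

$$\mathbb E\max_{\pi'}\big[\hat D\varphi_{\pi'}-D\varphi_{\pi'}-tD\varphi_{\pi'}^2\big]\le\frac{\log K}{tr}.\tag{2}$$

*In particular,*

$$\mathbb E\max_{\pi'}\big[\hat P\varphi_{\pi'}-P\varphi_{\pi'}-tP\varphi_{\pi'}^2\big]\le3B\,\mathrm{OPT}+\frac{\log K}{tn}.\tag{3}$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, each bracket $Z$ in (2) has $\mathbb Ee^{trZ}\le1$. Summing over $\pi'$ and applying Jensen's inequality gives (2). For (3), take $D=P^\star$ and use $P^\star\varphi\le P\varphi+2B\,\mathrm{OPT}$ and $tP^\star\varphi^2\le tP\varphi^2+B\,\mathrm{OPT}$. ∎

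**Lemma A.3.** *Let $Z:\Pi^2\to\mathbb R$ be antisymmetric and $W:\Pi\to[0,\infty)$. Put $\mathcal E=\max_{\pi'}[Z(\pi^\circ,\pi')+W(\pi')/2]$. Then any $\hat\pi\in\arg\min_\pi\max_{\pi'}Z(\pi,\pi')$ has $W(\hat\pi)\le4\mathcal E$.*

*Proof.* We have $W(\hat\pi)/2\le\mathcal E+Z(\hat\pi,\pi^\circ)\le\mathcal E+\max_{\pi'}Z(\pi^\circ,\pi')\le2\mathcal E$. ∎

The lower bounds use *keyed families* of instances. The initial state has a fixed distribution and contains a uniform name $z\in[N]$, which all later states retain. At states named $z$, the transitions and the expert depend only on a parameter $\theta$ and a key $\kappa_z$. Under the prior, the keys are i.i.d. and independent of $\theta$.

In the *fresh-key experiment*, every demonstration and rollout instead uses its own independent key. The output is then evaluated on an instance with the same $\theta$ and newly drawn keys.

**Lemma A.4.** *For every learner, the prior expected errors in the true and fresh-key experiments differ by at most $(n+m+1)^2/N$.*

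*Proof.* The error is the average, over a uniform test name $z_0$, of the total variation distance conditional on $z_0$. That distance lies in $[0,1]$ and depends only on $(\hat\pi,\theta,z_0,\kappa_{z_0})$.

Draw $z_0$ and the $n+m$ episode names in advance. If they are distinct, the keys that are used are i.i.d., so the two experiments have the same conditional law. A collision has probability at most $(n+m+1)^2/N$. ∎

We also use the two-point inequality behind Assouad's lemma. If $L_0,L_1\ge0$ and $L_0+L_1\ge c$ pointwise, then integrating against $\min\{D_0,D_1\}$ gives

$$\tfrac12(D_0L_0+D_1L_1)\ge\tfrac c2\big(1-\mathrm{TV}(D_0,D_1)\big).\tag{4}$$

### A.2 Proof in Sec. 3.1

*Proof of Theorem 3.1.* Let $w_t$ be the weights in round $t$. Define

$$Q_t=Mb_{w_t},\qquad\Delta(\pi)=\frac1T\sum_t\|Q_t-P^\pi\|_1,\qquad u=\sqrt{\log(3K/\delta)/T}.$$

**Step 1. Conditional means.** Given the earlier rounds, $\tilde\tau_t$ has law $M\pi_{w_t}$ and $\tau_t$ has law $P^\star$. Write $\mathbb E_t$ for the conditional expectation. By (1), $g_{t,\pi}\in[-3,3]$ and $e_{t,\pi}\in[-1,3]$, and $b_{w_t}$ vanishes wherever $\pi_{w_t}$ does.

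Since $|b-\pi|=\pi+b-2\min\{b,\pi\}$ and $\sum_\tau M(\tau)\pi(\tau)=1$,

$$\mathbb E_te_{t,\pi}=\|Q_t-P^\pi\|_1.$$

Since $f_{w,\pi}\cdot(b_w-\pi)=|b_w-\pi|$,

$$\mathbb E_tg_{t,\pi^\circ}=(Q_t-P^\star)f_{w_t,\pi^\circ}\ge\|Q_t-P\|_1-2\,\mathrm{OPT}.$$

**Step 2. The reference measures are close to $P$.** The identity $\sum_\pi w_\pi f_{w,\pi}\equiv0$ gives $\langle w_t,g_t\rangle=0$. By Lemma A.1, $T^{-1}\sum_tg_{t,\pi^\circ}\le3\sqrt2\,u$.

By the Azuma–Hoeffding inequality, outside an event of probability $(2K+1)e^{-Tu^2}\le\delta$,

$$\frac1T\sum_t(\mathbb E_tg_{t,\pi^\circ}-g_{t,\pi^\circ})\le3\sqrt2\,u,\qquad\max_\pi\Big|\frac1T\sum_te_{t,\pi}-\Delta(\pi)\Big|\le2\sqrt2\,u.$$

Therefore $\Delta(\pi^\circ)\le2\,\mathrm{OPT}+6\sqrt2\,u$ and $\Delta(\hat\pi)\le\Delta(\pi^\circ)+4\sqrt2\,u$.

**Step 3. Conclusion.** Apply the triangle inequality through each $Q_t$ and average:

$$\mathrm{TV}(P^{\hat\pi},P)\le\tfrac12\big(\Delta(\hat\pi)+\Delta(\pi^\circ)\big)\le2\,\mathrm{OPT}+8\sqrt2\,u.$$

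Adding $\mathrm{TV}(P,P^\star)=\mathrm{OPT}$ proves the claim. ∎

### A.3 Proofs in Sec. 3.2

*Proof of Theorem 3.2.* Put $\eta=1/(2K^2)$. For $\theta\in[K]$, define the following functions of $(\sigma,a)\in\{\pm1\}\times[K]$:

$$G(\sigma,a)=\frac{1/2+\sigma\eta}{K},\qquad G_\theta=G-\sigma\eta\mathbf 1\{a=\theta\},\qquad G^\sharp_\theta=G_\theta+\sigma K\eta\mathbf 1\{a=\theta\}.$$

All three are probability distributions. In particular, $G_\theta(+1,\theta)\ge0$ and $G^\sharp_\theta(-1,\theta)=\eta(1-1/K)$. The marginal of $\sigma$ is uniform under $G_\theta$ and equals $1/2+\sigma K\eta$ under $G^\sharp_\theta$. Moreover,

$$(1-1/K)G_\theta+G^\sharp_\theta/K=G,\qquad\mathrm{TV}(G_\theta,G^\sharp_\theta)=K\eta.\tag{5}$$

**Step 1. The instances.** The parameter $\theta$ is uniform on $[K]$. A key consists of a uniform bit and an independent flag, which is raised with probability $1/K$.

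The first state is $z$, and the first action is binary. The second state is $(z,\sigma)$, where $\sigma=+1$ exactly when the first action equals the key bit. The second action lies in $[K]$.

The policy $\pi_\theta$ plays a uniform first action and then samples from $G_\theta(\cdot\mid\sigma)$. Let $\Pi=\{\pi_\theta\}$. On unflagged names, the expert follows $\pi_\theta$. On flagged names, it plays the key bit with probability $1/2+K\eta$ and then samples from $G^\sharp_\theta(\cdot\mid\sigma)$.

Given the name and its key, $(\sigma,a_2)$ determines the trajectory. By (5), the prior mean of $\mathrm{OPT}$ is therefore at most $\eta$.

**Step 2. The data do not reveal $\theta$.** In a fresh-key demonstration, $(\sigma,a_2)$ has law $G$ by (5), and $a_1$ is an independent uniform bit. The dynamics do not depend on $\theta$. So $\hat\pi$ is independent of $\theta$ in the fresh-key experiment.

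**Step 3. Every policy has large error.** Fix $\hat\pi$ and a name. Let $Q$ be the law of $(\sigma,a_2)$ under $\hat\pi$, averaged over the key bit. Its $\sigma$-marginal is uniform. Hence $\mathrm{TV}(Q,G^\sharp_\theta)\ge K\eta$, and $R=Q-G$ has $\|R\|_1\ge2\eta$. Also,

$$\|Q-G_\theta\|_1\ge\|R\|_1+2\eta-2\sum_\sigma|R(\sigma,\theta)|.$$

The average of the right side over $\theta$ is $(1-2/K)\|R\|_1+2\eta\ge4\eta(1-1/K)$.

The expert's law of $(\sigma,a_2)$ does not depend on the key bit. By data processing and convexity, the fresh-key expected error is at least

$$(1-1/K)\cdot2\eta(1-1/K)+\frac1K\cdot K\eta=\alpha_K\eta.$$

For large $N$, Lemma A.4 shows that the prior mean of $\mathrm{err}(\hat\pi)-\alpha\,\mathrm{OPT}$ is at least $(\alpha_K-\alpha)\eta/2$. Some instance attains at least this mean. ∎

*Proof of Proposition 3.3.* The set $\mathcal C$ of trajectory laws of all policies is compact. It is also convex: a mixture of policies is realized by weighting their action distributions by their posterior probabilities given the history.

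In round $t\le n$, take a saddle point $(Q_t,(f_{t,\pi})_\pi)$ of the bilinear problem

$$\min_{Q\in\mathcal C}\ \max_{\|f_\pi\|_\infty\le1}\ \sum_\pi w_{t,\pi}(Q-P^\pi)f_\pi.$$

Run exponential weights with the gains $g_{t,\pi}=\|Q_t-P^\pi\|_1-f_{t,\pi}(\tau_t)+P^\pi f_{t,\pi}\in[-2,4]$.

Since $P^\star\in\mathcal C$, the saddle property gives $\mathbb E_t\langle w_t,g_t\rangle\le0$. Also $\mathbb E_tg_{t,\pi^\circ}\ge\|Q_t-P\|_1-2\,\mathrm{OPT}$. By Lemma A.1, the average $\bar Q=n^{-1}\sum_tQ_t$ satisfies

$$\mathbb E\|\bar Q-P\|_1\le2\,\mathrm{OPT}+3\sqrt{2\log K/n}.$$

Output a policy with law $\bar Q$ and apply the triangle inequality. ∎

### A.4 Proofs in Sec. 3.3: Upper Bound

For an ordered pair $(\pi,\pi')$, put

$$X(\tau)=\frac{\pi'(\tau)-\pi(\tau)}{\pi'(\tau)+\pi(\tau)}\in[-1,1].$$

We construct three antisymmetric tests, none of which uses $M$. They are defined for all pairs and analyzed for the pairs $(\pi^\circ,\pi')$. For the latter, let

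$$V_\Lambda(\pi')=P\big[|X|\mathbf 1\{|X|\ge\Lambda\}\big].$$

Throughout, $\log K\le d$ and $n\ge d/\varepsilon^2$.

**Lemma A.5 (Band test).** *For $\lambda\in(0,1]$, there are functions $\varphi_\lambda^{\pi,\pi'}=-\varphi_\lambda^{\pi',\pi}$, not depending on $M$, and numbers $W_\lambda(\pi')\ge\frac\lambda2P(|X|\ge\lambda)$ such that*

$$\mathbb E\max_{\pi'}\big[\hat P\varphi_\lambda^{\pi^\circ,\pi'}+W_\lambda(\pi')/2\big]\le3\,\mathrm{OPT}+\frac{4d}{\lambda n}.$$

*Proof.* We stop a sequential likelihood ratio test at the boundary of a band, using randomization to remove the overshoot.

**Step 1. The stopping rule.** Read the trajectory in order. Suppose that the rule reaches $s_h$ without stopping. Let $p$ and $q$ be the products of the earlier action probabilities under $\pi$ and $\pi'$. The rule maintains $|q-p|<\lambda(q+p)$, which holds initially.

For each action $a$ and each $\sigma\in\{\pm1\}$, set

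$$p_a=p\,\pi_h(a),\qquad q_a=q\,\pi'_h(a),\qquad u_a^\sigma=\lambda(q_a+p_a)-\sigma(q_a-p_a).$$

The invariant gives $\sum_au_a^\sigma>0$. The two sets $A^\sigma=\{a:p_a+q_a>0,\ u_a^\sigma\le0\}$ are disjoint, since $u_a^++u_a^-=2\lambda(p_a+q_a)$. Define

$$\beta^\sigma=-\sum_{a\in A^\sigma}u_a^\sigma\Big/\sum_au_a^\sigma\ \ge0.$$

With probability $\beta^\sigma/(1+\beta^++\beta^-)$, for each $\sigma$, stop with $Y=\sigma\lambda$ without reading $a_h$. With the remaining probability, read $a_h$ and act as follows:

- if $a_h\in A^\sigma$, stop with $Y=\sigma\lambda$;
- if $p_{a_h}+q_{a_h}=0$, stop with $Y=0$ (this has probability zero under both policies);
- otherwise continue, which preserves the invariant.

If the rule never stops, set $Y=X(\tau)$. Define $\varphi_\lambda^{\pi,\pi'}(\tau)=\mathbb E[Y\mid\tau]/\lambda\in[-1,1]$. Exchanging the two policies changes its sign.

**Step 2. The likelihood ratio of each outcome.** Take $\pi=\pi^\circ$ and $Q=P^{\pi'}$. Apart from the null case above, an outcome $o$ is either a complete unstopped trajectory, or a history ending in $s_h$ together with the sign $\sigma$ of a stop at step $h$. For an outcome of the second kind,

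$$P(o)=c\Big(\beta^\sigma p+\sum_{a\in A^\sigma}p_a\Big),\qquad Q(o)=c\Big(\beta^\sigma q+\sum_{a\in A^\sigma}q_a\Big).$$

The common factor $c$ collects the dynamics and the rule's randomization. The definition of $\beta^\sigma$ now gives

$$Q(o)-P(o)=Y(o)\big(Q(o)+P(o)\big).$$

For unstopped trajectories, the same identity holds by the definition of $X$.

**Step 3. Moments.** Let $\mu=(P+Q)/2$ on outcomes. Then $P=(1-Y)\mu$, so $\mu Y=0$. It follows that $PY=-\mu Y^2$ and $PY^2\le2\mu Y^2$.

Put $W_\lambda=\mu Y^2/\lambda$. Then $P\varphi_\lambda=-W_\lambda$, and Jensen's inequality gives $P\varphi_\lambda^2\le2W_\lambda/\lambda$. If $|X|\ge\lambda$, the rule stops with $|Y|=\lambda$. Thus $\lambda^2P(|X|\ge\lambda)\le PY^2\le2\lambda W_\lambda$. Finally, apply (3) with $B=1$ and $t=\lambda/4$. ∎

The next test uses the rollouts. Define the **pilot** by

$$\tilde\pi\in\arg\min_\pi\max_{\pi'}\hat P\varphi_{1/2}^{\pi,\pi'}.$$

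Let $R=P^{\tilde\pi}$, and let $\hat R$ be the empirical law of $m$ rollouts of $\tilde\pi$. For a pair $(\pi,\pi')$, put

$$g=\operatorname{sign}(X)\mathbf 1\{|X|\ge\Lambda\},\qquad\omega=\frac{\min\{2\pi\pi'/(\pi+\pi'),\ 6\tilde\pi\}}{\tilde\pi},\qquad Z_{\rm roll}(\pi,\pi')=\hat Pg-\hat R(\omega g).$$

Since $g$ is antisymmetric in the pair and $\omega$ is symmetric, $Z_{\rm roll}$ is antisymmetric.

**Lemma A.6 (Rollout test).** *If $m\ge1$ and $\max\{\varepsilon,\ d/(m\varepsilon)\}\le\Lambda\le1$, then*

$$\mathbb E\max_{\pi'}\big[Z_{\rm roll}(\pi^\circ,\pi')+V_\Lambda(\pi')/2\big]\lesssim\mathrm{OPT}+\varepsilon.$$

*Proof.* **Step 1. The pilot covers $P$.** Let $\zeta=P(\pi^\circ(\tau)>3\tilde\pi(\tau))$. On this event, the pair $(\pi^\circ,\tilde\pi)$ has $|X|\ge1/2$. Lemmas A.3 and A.5 give

$$\mathbb E\zeta\le4\,\mathbb EW_{1/2}(\tilde\pi)\le16(3\,\mathrm{OPT}+8d/n)\lesssim\mathrm{OPT}+\varepsilon.$$

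**Step 2. Bias.** Fix $\pi'$, and write $V=V_\Lambda(\pi')$. Define

$$\nu=M\cdot\frac{2\pi^\circ\pi'}{\pi^\circ+\pi'}=(1+X)P.$$

Then $Pg-\nu g=-V$. Also $\nu\le2P$, however poorly the pilot covers $\pi'$. Since $\omega R=\min\{\nu,6R\}$,

$$\|\nu-\omega R\|_1\le\sum_\tau\big(2P(\tau)-6R(\tau)\big)_+\le2\zeta.$$

Consequently, for every $\pi'$,

$$Pg-R(\omega g)\le-V+2\zeta.\tag{6}$$

**Step 3. Fluctuations.** We have $Pg^2\le V/\Lambda$ and $R(\omega^2g^2)\le6\nu g^2\le12V/\Lambda$. Apply (3) to $g$, with $B=1$ and $t=\Lambda/4$:

$$\mathbb E\max_{\pi'}[\hat Pg-Pg-V/4]\le3\,\mathrm{OPT}+\frac{4d}{\Lambda n}\le3\,\mathrm{OPT}+4\varepsilon.$$

The functions $g$ do not depend on the pilot, so the demonstrations may be reused here. Next, condition on the demonstrations and apply (2) to $-\omega g$, with $B=6$ and $t=\Lambda/48$:

$$\mathbb E\max_{\pi'}[R(\omega g)-\hat R(\omega g)-V/4]\le\frac{48d}{\Lambda m}\le48\varepsilon.$$

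Adding these two bounds to (6) proves the lemma. ∎

For short horizons, a stepwise test can replace the rollout test.

**Lemma A.7 (Step test).** *If $2H\varepsilon\le\Lambda\le1$, there are functions $\psi^{\pi,\pi'}=-\psi^{\pi',\pi}$, not depending on $M$, and numbers $U(\pi')\ge V_\Lambda(\pi')/2$ such that*

$$\mathbb E\max_{\pi'}\big[\hat P\psi^{\pi^\circ,\pi'}+U(\pi')/2\big]\le6H\,\mathrm{OPT}+8\varepsilon.$$

*Proof.* At each history, define the following functions of the action:

$$\xi_h=\frac{\pi'_h-\pi_h}{\pi'_h+\pi_h},\qquad g_h=\operatorname{sign}(\xi_h)\mathbf 1\{|\xi_h|\ge\varepsilon\},\qquad\nu_h=\frac{2\pi_h\pi'_h}{\pi_h+\pi'_h}=(1+\xi_h)\pi_h.$$

Let $\psi=\sum_h\big(g_h(a_h)-\sum_a\nu_h(a)g_h(a)\big)$. It is antisymmetric. Each $\nu_h$ has mass at most one, so $|\psi|\le2H$.

Take $\pi=\pi^\circ$, and put $v_h=\sum_a\pi_h(a)|\xi_h(a)|\mathbf 1\{|\xi_h(a)|\ge\varepsilon\}\in[0,1]$. Under $P$, the $h$-th term of $\psi$ has conditional mean $-v_h$ and conditional variance at most $v_h/\varepsilon$. With $U=P[\sum_hv_h]$, the martingale decomposition gives

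$$P\psi=-U,\qquad P\psi^2\le2U/\varepsilon+2HU\le4U/\varepsilon.$$

Applying (3) with $B=2H$ and $t=\varepsilon/8$ gives the stated expectation bound.

It remains to compare $U$ with $V_\Lambda$. On the support of $P$ we have $|X|\le\sum_h|\xi_h(a_h)|$. This is immediate if some $|\xi_h(a_h)|=1$. Otherwise it follows from $X=\tanh\sum_h\operatorname{artanh}\xi_h(a_h)$ and the subadditivity of $\tanh$ on $[0,\infty)$. Hence, when $|X|\ge\Lambda\ge2H\varepsilon$,

$$|X|\le2(|X|-H\varepsilon)\le2\sum_h|\xi_h(a_h)|\mathbf 1\{|\xi_h(a_h)|\ge\varepsilon\}.$$

Taking expectations gives $V_\Lambda\le2U$. ∎

*Proof of Theorem 3.4.* Define

$$J_0=\min\{j\ge0:2^j\varepsilon>1\},\qquad J_1=\min\{j\ge0:2^jm\varepsilon^2\ge d\},\qquad J=\min\{J_0,J_1,H\},$$

with $J_1=\infty$ when $m=0$. Since $\min\{1,d/m\}\le2d/(m+d)$, we have $J+1\lesssim\Gamma(\varepsilon)$. Put $\lambda_j=2^j\varepsilon$ and $\Lambda=2^J\varepsilon$. Note that $\lambda_j\le1$ for $j<J$.

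Choose a test for the large scales according to the first case that applies.

1. If $J=J_0$, set $Z_{\rm top}=0$ and $W_{\rm top}=0$. Here $\Lambda>1$, so $V_\Lambda=0$.
2. If $J=J_1$, set $Z_{\rm top}=Z_{\rm roll}$ and $W_{\rm top}=V_\Lambda$. Lemma A.6 applies.
3. If $J=H$, set $Z_{\rm top}=\hat P\psi$ and $W_{\rm top}=U$. Lemma A.7 applies because $2^H\ge2H$.

In every case $V_\Lambda\le2W_{\rm top}$. Let

$$Z=\sum_{j<J}\hat P\varphi_{\lambda_j}+Z_{\rm top},\qquad W=\sum_{j<J}W_{\lambda_j}+W_{\rm top}.$$

The learner outputs $\hat\pi\in\arg\min_\pi\max_{\pi'}Z(\pi,\pi')$. A maximum of a sum is at most the sum of the maxima, and $\sum_j4d/(\lambda_jn)\le8\varepsilon$. Lemmas A.3 and A.5–A.7 therefore give

$$\mathbb EW(\hat\pi)\lesssim(J+1)\,\mathrm{OPT}+\varepsilon.$$

For every $\pi'$, we have $\mathrm{TV}(P,P^{\pi'})=P[(1-\pi'/\pi^\circ)_+]\le2P|X|$. Pointwise,

$$|X|\le\varepsilon+\sum_{j<J}\lambda_j\mathbf 1\{|X|\ge\lambda_j\}+|X|\mathbf 1\{|X|\ge\Lambda\}.$$

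Thus $\mathrm{TV}(P,P^{\pi'})\le2\varepsilon+4W(\pi')$. Substitute $\pi'=\hat\pi$ and add $\mathrm{OPT}$. ∎

### A.5 Proofs in Sec. 3.3: Lower Bounds

*Proof of Theorem 3.5.* Define

$$\lambda_1=\eta,\qquad\lambda_{\ell+1}=\frac{4\lambda_\ell}{1+\lambda_\ell},\qquad r_0=1,\qquad r_\ell=\frac{1-\lambda_\ell}{1+\lambda_\ell}.$$

Then $1-\lambda_{\ell+1}=2r_\ell-1$ for $\ell\ge1$. For $\ell\le k$ we have $\lambda_\ell\le4^{\ell-1}\eta\le1/8$, so consecutive terms grow by a factor of at least $3$. Consequently,

$$\sum_{j\le\ell}\lambda_j\le\tfrac32\lambda_\ell,\qquad\lambda_\ell=\frac{4^{\ell-1}\eta}{\prod_{j<\ell}(1+\lambda_j)}\ge4^{\ell-1}\eta\,e^{-3/16}\ge\frac{4^\ell\eta}{5}.\tag{7}$$

**Step 1. The instances.** Let $\theta$ be uniform on $\{0,1\}^d$, and let each key be uniform on $\{0,1\}^k$. The initial state contains independent uniform indices $i\in[d]$ and $z\in[N]$. Actions are binary.

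There are $k$ levels, each consisting of a *choice* followed by a *lock*.

- At a choice, action $1$ continues and action $0$ exits.
- At lock $\ell$, an action different from the key bit $\kappa_{z,\ell}$ exits. The matching action continues with probability $1/(1+\theta_i\lambda_\ell)$ and otherwise exits.

An exit leads to an absorbing state that records only $(i,z)$ and the step of the exit. Passing the last lock also leads to an absorbing state. This uses $2k+1\le H$ steps. The expert and all class members play $0$ in absorbing states.

At the other states, the expert and the class member $\pi_\theta$ both play uniformly if $\theta_i=0$. If $\theta_i=1$, they play as follows.

| | Probability of continuing at choice $\ell$ | Probability of playing the key bit at lock $\ell$ |
|---|---|---|
| Expert | $1/2$ | $(1+\lambda_\ell)/2$ |
| $\pi_\theta$ | $(1-\lambda_\ell)/(2r_{\ell-1})$ | $1/2$ |

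The class $\Pi=\{\pi_\theta\}$ does not depend on the keys, and $|\Pi|\le2^d$.

**Step 2. The misspecification is at most $\eta$.** Suppose $\theta_i=1$. We follow the likelihood ratio of $\pi_\theta$ to the expert along a trajectory.

On arrival at choice $\ell$, the ratio is $r_{\ell-1}$. Continuing changes it to $1-\lambda_\ell$. Exiting changes it to $2r_{\ell-1}-(1-\lambda_\ell)$, which equals $1+\eta$ for $\ell=1$ and $1$ for $\ell\ge2$. At the lock, a wrong action changes it to $1$, and a matching action changes it to $r_\ell\le1$.

The final ratio therefore exceeds one only on an exit at the first choice. This gives $\mathrm{OPT}\le\eta/2$ on every instance.

**Step 3. No policy fits both values of $\theta_i$.** The expert passes each choice and each lock with probability $1/2$, whatever $\theta$ and the keys are. It therefore exits at lock $\ell$ with probability $4^{-\ell}$.

Fix a policy $\hat\pi$ and average over independent keys. The key bit at a lock is independent of the history before that lock. Thus $\hat\pi$ passes lock $\ell$ with probability $1/(2(1+\theta_i\lambda_\ell))$, regardless of its history and action.

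Let $y_{i,\ell}$ be its probability of exiting at lock $\ell$, given $i$, when $\theta_i=0$. When $\theta_i=1$, the probability of every such trajectory is multiplied by

$$\rho_\ell=\frac{1+2\lambda_\ell}{\prod_{j\le\ell}(1+\lambda_j)}.$$

By (7) and $\lambda_\ell\le1/8$,

$$\log\rho_\ell\ge2\lambda_\ell-2\lambda_\ell^2-\tfrac32\lambda_\ell\ge\lambda_\ell/4,\qquad\text{so}\qquad1-1/\rho_\ell\ge\lambda_\ell/5.$$

Define $L_{i,0}=\sum_\ell|y_{i,\ell}-4^{-\ell}|$ and $L_{i,1}=\sum_\ell|\rho_\ell y_{i,\ell}-4^{-\ell}|$. Since $\rho_\ell\ge1$, the triangle inequality and (7) give

$$L_{i,0}+L_{i,1}\ge\sum_{\ell\le k}4^{-\ell}(1-1/\rho_\ell)\ge k\eta/25.\tag{8}$$

By convexity and data processing, the key-averaged error of $\hat\pi$ is at least $\frac1{2d}\sum_iL_{i,\theta_i}$.

**Step 4. The data barely reveal $\theta_i$.** Work in the fresh-key experiment. At each lock of a demonstration, the pair (action, pass or exit) is uniform on its four values, for both values of $\theta_i$. The demonstrations therefore have the same law for every $\theta$.

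Compare two parameters that differ only in coordinate $i$. Each rollout has index $i$ with probability $1/d$, and only its lock outcomes have different conditional laws. We have

$$\mathrm{KL}\Big(\mathrm{Ber}\Big(\frac1{2(1+\lambda)}\Big)\,\Big\|\,\mathrm{Ber}\Big(\frac12\Big)\Big)\le\Big(\frac{\lambda}{1+\lambda}\Big)^2\le\lambda^2.$$

By the chain rule, even for adaptive rollouts, the divergence between the two transcript laws is at most

$$\frac md\sum_{\ell\le k}\lambda_\ell^2\le\frac md\cdot\frac{16^k\eta^2}{15}\le\frac1{60}.$$

Pinsker's inequality bounds their total variation distance by $1/10$.

Apply (4) and (8) in each coordinate. The fresh-key expected error is at least

$$\frac12\cdot\frac{k\eta}{50}\cdot\frac9{10}=\frac{9k\eta}{1000}.$$

For large $N$, Lemma A.4 leaves at least $k\eta/120$. ∎

*Proof of Corollary 3.6.* The upper bound is trivial if $n<d$. Otherwise, apply Theorem 3.4 with $\varepsilon=\max\{\eta,\sqrt{d/n}\}$, and use $1\le\Gamma(\varepsilon)\le\Gamma(\eta)$ and $\mathrm{err}\le1$.

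For the lower bound we add two one-step constructions, padded to horizon $H$.

First, let the state be a name with a uniform key bit, and let $\Pi$ contain only the uniform policy. The expert plays the key bit with probability $(1+\eta)/2$, so $\mathrm{OPT}=\eta/2$. Against fresh keys, every policy has expected error at least $\eta/2$. Lemma A.4 gives $\mathfrak R\gtrsim\eta$.

Second, let the state be uniform on $[d]$, and put $u=\frac14\min\{1,\sqrt{d/n}\}$. Take the class $\pi_\theta(1\mid i)=(1+\theta_iu)/2$ for $\theta\in\{\pm1\}^d$, with the expert in the class. Rollouts carry no information about $\theta$. Neighboring parameters give transcript divergence at most $3nu^2/d\le3/16$, and hence total variation distance at most $1/2$. In each state, the errors against the two signs sum to at least $u$. By (4),

$$\mathfrak R\ge\tfrac1{16}\min\{1,\sqrt{d/n}\},\tag{9}$$

and this holds on instances with $\mathrm{OPT}=0$.

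Finally, put

$$k=\min\Big\{\Big\lfloor\frac{H-1}2\Big\rfloor,\ \Big\lfloor\log_4\frac{\sqrt{d/(m+d)}}{2\eta}\Big\rfloor\Big\}.$$

The first construction, together with Theorem 3.5 when $k\ge1$, gives $\mathfrak R\gtrsim\eta\max\{1,k\}\gtrsim\eta\,\Gamma(\eta)$. Combining this with (9) completes the proof. ∎

*Proof of Corollary 3.7.* Algorithm 1 does not depend on $\delta$, so integrating the tail bound of Theorem 3.1 gives sufficiency. For $\varepsilon<1/16$, the instances in (9) force $n\ge d/(256\varepsilon^2)$.

For the rollouts, take $\eta=\varepsilon$ and $k=\lceil120(\alpha+1)\rceil+1$, and suppose $H\ge2k+1$. If $4^k\varepsilon\le\frac12\sqrt{d/(m+d)}$, then Theorem 3.5 gives an instance with $\mathrm{OPT}\le\varepsilon$ and expected error above $(\alpha+1)\varepsilon$. This contradicts the guarantee. Hence

$$m>d\Big(\frac1{4\cdot16^k\varepsilon^2}-1\Big),$$

which is $\Omega_\alpha(d/\varepsilon^2)$ for sufficiently small $\varepsilon$. ∎
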